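# Broadcast-Optimal Distributed Submodular Optimization in Robot Mesh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the quality of distributed submodular coordination depends on the number of actions that each robot broadcasts to its neighbors. Let $\kappa$ bound the curvature of the objective, and let $\gamma<\kappa$ bound the overlap between non-neighbors as a fraction of the optimum. The Resource-Aware distributed Greedy algorithm of Xu, Garimella, and Tzoumas guarantees the ratio $1-\kappa+\rho\,(\kappa-\gamma)$ with $\rho=\kappa/(1+\kappa)$. We give an algorithm that, on every directed network and without relaying, attains $\rho=1/2$ with one broadcast per robot and $\rho=1-1/e-O(e^{-2B})$ with $B$ broadcasts in expectation. We then prove that no protocol with this budget exceeds $\rho=1-1/e-\Omega(e^{-2B})$, even if computation and all other messages are free. Coming within $\epsilon$ of the optimal coefficient therefore takes $\frac12\ln(1/\epsilon)\pm O(1)$ broadcasts per robot. With $n$ robots and at most $\Delta$ neighbors each, the algorithm ends in $O(\Delta B+\log n)$ rounds with high probability.

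## I. Introduction

Teams of robots that map, inspect, or monitor a region must avoid collecting the same information twice. Their joint objective is typically submodular. A robot can measure its overlap with a teammate only after receiving a description of the teammate's action, and such descriptions are expensive. In the road-detection task of [1], each is a 25 KB image, which occupies a 0.25 Mbps link for 0.8 seconds.

Xu, Garimella, and Tzoumas [1] proposed the Resource-Aware distributed Greedy algorithm (RAG), in which each robot broadcasts one action and relays nothing. Their main result [1, Theorem 1] states that, for 2nd-order submodular $f$ with curvature $\kappa_f$, the output $\mathcal A$ satisfies

$$
f(\mathcal A)\ \ge\ \frac{1}{1+\kappa_f}\big[\mathsf{OPT}-\kappa_f\,C(\mathcal A)\big]. \tag{1}
$$

Here $C(\mathcal A)$ is the total *centralization of information*, which measures how much the robots overlap with their non-neighbors. An equivalent form is

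$$
f(\mathcal A)\ \ge\ (1-\kappa_f)\,\mathsf{OPT}+\frac{\kappa_f}{1+\kappa_f}\,\big[\kappa_f\mathsf{OPT}-C(\mathcal A)\big]. \tag{2}
$$

The first term in (2) is attainable without communication. The coefficient $\kappa_f/(1+\kappa_f)\le 1/2$ thus measures what communication buys. We ask how large this coefficient can be for a given number of broadcasts.

**Contributions.** We find the optimal coefficient, up to a constant factor in its distance from $1-1/e$.

- *Approximation performance.* Given a curvature bound and a budget of $B\ge1$ expected broadcasts per robot, our algorithm attains the coefficient
$$
\rho_B=1-\frac{e^{t_0-1}}{1+t_0},\qquad t_0=e^{1-B}, \tag{3}
$$
with $C$ bounded a priori (Theorem 1). We have $\rho_1=1/2$, $\rho_2>0.611$, $\rho_3>0.629$, and $\rho_B\ge 1-1/e-\frac e2e^{-2B}$. For $B=1$, which is RAG's budget, the bound holds in every run and with the same $C(\mathcal A)$ as in (2).

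- *A matching limit.* No protocol with budget $B$ has a coefficient above $1-1/e-\zeta e^{-2B}$, where $\zeta>0$ is an absolute constant (Theorem 2). This holds for every curvature bound $\kappa$ and every overlap level $\gamma<\kappa$. It is the main technical contribution.

- *Decision time.* On networks of bounded in-degree, the number of rounds is $O(B+\log n)$ with high probability (Theorem 3). RAG's bound is $n-1$ iterations.

**Organization.** Section II reviews related work, Section III defines the problem, and Section IV gives the algorithm. Sections V and VI state the approximation and decision-time results. The longer proofs are in the appendices.

## II. Related Work

*a) Coordination with limited information.* Sequential greedy achieves $1/2$ [2], and $1/(1+\kappa_f)$ in terms of curvature [3]. Its degradation under missing information is studied in [4]–[6]. Recent online successors of RAG [7], [8] retain the constants in (1) and add regret terms.

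*b) Optimal ratios.* Centralized algorithms achieve $1-1/e$ [9] and $1-\kappa_f/e-\epsilon$ [10]. Consensus methods approach $1-1/e$ [12] and $(1-e^{-\kappa_f})/\kappa_f$ [13], but they need connected networks and exchange estimates of all robots' decisions. We take the separation of a modular part of $f$ from [10], and the time-dependent weight $e^{t-1}$ from Feldman [11].

*c) Few updates per agent.* The closest algorithm is the Poisson swap process of Ganz Rozenman, Kulik, Schwartz, and Singh [14]. It is centralized and guarantees $(1-\epsilon)(1-1/e)$ with $\ln(1/\epsilon)$ expected swaps per agent. Our revision clock of rate $1/t$, and the thinning of the current actions with probability $t$, come from that work. We add a weighted greedy initialization, which halves the leading constant, and an analysis for directed networks. Theorem 2 shows that the constant cannot be reduced again.

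For resource-allocation objectives with full information, Konda et al. [15] obtain the ratio $1-\kappa/2$ in one pass by designing utilities. They also show that further round-robin passes with fixed utilities do not help in the worst case. With full information, one greedy pass in random order achieves $0.5096$ [16].

*d) Lower bounds.* Hiding an optimal solution among indistinguishable elements goes back to Nemhauser and Wolsey [17]. The cost of approaching $1-1/e$ has been bounded in adaptive rounds [18] and in streaming passes [19]. Those resources differ from ours, and we know of no earlier lower bound on how the number of broadcasts must grow with $1/\epsilon$ in our model.

## III. Distributed Submodular Optimization with a Broadcast Budget

We use the following notation:

- $\mathcal N=\{1,\dots,n\}$ is the set of robots.
- $\mathcal V_i$ is the finite action set of robot $i$. These sets are disjoint, with union $\mathcal V$.
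- $f(a\mid S)=f(S\cup\{a\})-f(S)$, $\ \nabla_a f(S)=f(S)-f(S\cup\{a\})$, and $x_+=\max(x,0)$.

**Communication network.** Robot $i$ receives from its neighbors $\mathcal N_i\subseteq\mathcal N\setminus\{i\}$. Its non-neighbors are $\mathcal N_i^c=\mathcal N\setminus(\mathcal N_i\cup\{i\})$. The network may be directed and disconnected. We write $\Delta=\max_i|\mathcal N_i|$.

**Objective function.** We keep the assumptions of [1, Theorem 1].

**Definition 1 (Admissible Function).** A function $f:2^{\mathcal V}\to\mathbb R$ is *admissible* if $f(\emptyset)=0$ and $f$ is non-decreasing, submodular, and 2nd-order submodular. The last property means that, for all $a\in\mathcal V$ and pairwise disjoint $S,T,U\subseteq\mathcal V$,

$$
f(a\mid U)-f(a\mid S\cup U)\ \ge\ f(a\mid T\cup U)-f(a\mid S\cup T\cup U). \tag{4}
$$

By telescoping, a function with $f(\emptyset)=0$ is admissible exactly when

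$$
\nabla_{a_1}\cdots\nabla_{a_k}f(S)\le0\quad\text{for }k=1,2,3\text{ and distinct }a_1,\dots,a_k\notin S. \tag{5}
$$

Coverage functions are admissible, as are non-negative combinations of admissible functions.

**Definition 2 ($B$-Broadcast Protocol).** A *$B$-broadcast protocol* is a randomized protocol subject to two rules.

1. Robot $i$ accesses $f$ only by evaluating it on sets whose members lie in $\mathcal V_i$ or have been broadcast by its neighbors.
2. Each robot broadcasts only its own actions, and on every instance it broadcasts at most $B$ of them in expectation.

Computation, evaluations, shared randomness, and all other messages are unrestricted. A robot's final action need not have been broadcast.

**Problem 1.** Design a $B$-broadcast protocol in which each robot $i$ selects $a_i\in\mathcal V_i$, so as to maximize $\mathbb E f(\mathcal A)$ for $\mathcal A=\{a_i\}_{i\in\mathcal N}$.

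We denote an optimal selection by $\mathcal O=\{o_i\}_{i\in\mathcal N}$ and its value by $\mathsf{OPT}$. RAG is a $1$-broadcast protocol. Our lower bound applies to all of Definition 2, while our algorithm obeys the stricter requirement of [1] that every message concern only its sender.

## IV. Revisable Greedy (ReG) Algorithm

### A. The Algorithm

The inputs are a real budget $B\ge1$ and an upper bound $\kappa\le1$ on the curvature. The value $\kappa=1$ is always valid. With $t_0$ and $\rho_B$ as in (3), define

$$
p(t)=\max(t,t_0),\qquad
\omega(t)=\begin{cases}1-\rho_B,& t\le t_0,\\ e^{t-1},& t>t_0.\end{cases}
$$

A *$p$-thinning* of a set keeps each member independently with probability $p$.

**Algorithm 1: ReG, onboard robot $i$.**

1. Draw a *schedule*, independently of the other robots. It consists of an initial stamp, uniform on $(0,t_0)$, and the points of an independent Poisson process on $(t_0,1)$ with intensity $dt/t$.
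2. Send the schedule to the out-neighbors and receive the schedules of $\mathcal N_i$.
3. For each stamp $t$ of the schedule, in increasing order:
   - Wait for all neighbors' broadcasts with stamps below $t$.
   - Let $\mathcal X$ contain the last such action of each neighbor that has one.
   - With $R$ a $p(t)$-thinning of $\mathcal X$, and with ties broken by a fixed rule, choose and broadcast an action $a\in\mathcal V_i$ maximizing
$$
\omega(t)\,\mathbb E_R\, f(a\mid R)+(1-\omega(t))(1-\kappa)f(a). \tag{6}
$$
4. Execute the action $a_i$ chosen at the last stamp, denoted $T_i$.

Stamps only order the decisions and do not represent physical time. The expected number of stamps is $1+\ln(1/t_0)=B$. Section VI shows how to replace the expectation in (6) by sampling.

### B. Comparison to RAG

RAG orders the robots by marginal gain and makes every broadcast final. ReG orders them at random and allows revisions. An action that is current at stamp $t$ survives to the end with probability $p(t)$, so the thinning in (6) simulates which of the neighbors' actions will be executed. The analysis requires robots to use the schedules only for waiting. They must not look ahead to see which actions actually survive.

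For $B=1$, each robot acts once, and it maximizes $f(a\mid\mathcal X)+(1-\kappa)f(a)$.

## V. Approximation Guarantees: Broadcasts vs. Optimality

### A. Curvature and Centralization of Information

**Definition 3 (Curvature [3]).** The curvature $\kappa_f$ is the least $\kappa\in[0,1]$ such that $f(a\mid S)\ge(1-\kappa)f(a)$ whenever $a\notin S$.

**Definition 4 (Centralization of Information [1]).** For a selection $\mathcal A$, let

$$
\mathsf{coin}_i(\mathcal A)=f(a_i)-f\big(a_i\mid\{a_j\}_{j\in\mathcal N_i^c}\big),\qquad C(\mathcal A)=\sum_i\mathsf{coin}_i(\mathcal A).
$$

We also use the a priori value $\overline C=\sum_i\max_{\mathcal A}\mathsf{coin}_i(\mathcal A)$. Action-independent estimates, such as the geometric one in [1, Example 1], bound $\overline C$. It is zero on complete networks, and whenever non-neighbors cannot overlap.

### B. A Priori Suboptimality Bound of ReG

**Theorem 1 (Suboptimality Bound).** *Let $f$ be admissible, $\kappa_f\le\kappa\le1$, and $B\ge1$. On every network, ReG satisfies*

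$$
\mathbb E f(\mathcal A)\ \ge\ (1-\kappa)\,\mathsf{OPT}+\rho_B\,\big[\kappa\,\mathsf{OPT}-\overline C\,\big]_+ . \tag{7}
$$

*More precisely, the weights $W_i=\omega(T_i)\in(0,1]$ have mean $\rho_B$, and*

$$
\mathbb E f(\mathcal A)\ \ge\ (1-\kappa+\kappa\rho_B)\,\mathsf{OPT}-\mathbb E\sum_iW_i\,\mathsf{coin}_i(\mathcal A). \tag{8}
$$

*For $B=1$, inequality (7) holds in every run, with $C(\mathcal A)$ in place of $\overline C$.*

Since $e^t\le(1+t)(1+t^2/2)$ on $[0,1]$,

$$
\rho_B\ \ge\ 1-\frac1e-\frac{t_0^2}{2e}\ =\ 1-\frac1e-\frac e2\,e^{-2B}. \tag{9}
$$

For $\kappa=\kappa_f$, the theorem compares with (2) as follows.

- **Fully centralized network.** The ratio $1/(1+\kappa_f)$ becomes $1-\kappa_f/2$ at $B=1$ and converges exponentially to $1-\kappa_f/e$.
- **Intermediate network.** The coefficient $\kappa_f/(1+\kappa_f)$ becomes $\rho_B\ge1/2$, however small $\kappa_f$ is.
- **Fully decentralized network.** The ratio remains at least $1-\kappa_f$.

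For $B>1$, the weight $W_i$ may be correlated with $\mathsf{coin}_i(\mathcal A)$, which is why (7) uses $\overline C$. Also, RAG needs no curvature bound. The next result shows that running ReG without one preserves (1) in its original form, in expectation.

**Proposition 1 (Unknown Curvature).** *With input $\kappa=1$ and any $B\ge1$, ReG satisfies, in addition to Theorem 1,*

$$
\mathbb E f(\mathcal A)\ge\frac1{1+\kappa_f}\big[\mathsf{OPT}-\kappa_f\,\mathbb E\, C(\mathcal A)\big].
$$

### C. Optimality of the Bound

**Theorem 2 (Limit for All Protocols).** *There is an absolute constant $\zeta>0$ with the following property. Let $B\ge0$ and $0\le\gamma<\kappa\le1$. For every $B$-broadcast protocol, there are an undirected network and an admissible $f$, with $\kappa_f\le\kappa$, $\mathsf{OPT}>0$, and $\overline C\le\gamma\,\mathsf{OPT}$, on which*

$$
\frac{\mathbb E f(\mathcal A)}{\mathsf{OPT}}\ \le\ 1-\kappa+\Big(1-\frac1e-\zeta e^{-2B}\Big)(\kappa-\gamma). \tag{10}
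$$

*For $\gamma=0$, the network is complete.*

The proof hides each optimal action among decoys. A decoy that looks optimal against the broadcasts so far overlaps slightly more with the later choices of robots that have not broadcast recently. After $sn$ broadcasts, the average size of this bias is of order $e^{-2s}$. A Hardy-type inequality shows that at this rate of decay no final selection can cancel the bias.

Combining (7), (9), and (10) determines the required budget up to an additive constant.

**Corollary 1 (Broadcast Complexity).** *Let $0\le\gamma<\kappa\le1$ and $0<\epsilon\le1/(2e)$. To guarantee the ratio $1-\kappa+(1-1/e-\epsilon)(\kappa-\gamma)$ on all admissible instances with $\kappa_f\le\kappa$ and $\overline C\le\gamma\,\mathsf{OPT}$, a budget of $\frac12\ln\frac{e}{2\epsilon}$ is sufficient, and a budget of $\frac12\ln\frac\zeta\epsilon$ is necessary.*

### D. Comparison to the State of the Art

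The table lists the guarantees for $\kappa_f\le\kappa$ and $\overline C\le\gamma\,\mathsf{OPT}$, with $\gamma<\kappa$.

| Method | Network | Updates per robot | Ratio |
|---|---|---|---|
| RAG [1] | any | $1$ | $1-\kappa+\frac{\kappa}{1+\kappa}(\kappa-\gamma)$ |
| Random-order greedy [16] | complete | $1$ | $0.5096$ |
| Poisson swaps [14] | centralized | $B$ | $(1-e^{-B})(1-1/e)$ |
| ReG (Theorem 1) | any | $B$ | $1-\kappa+(1-1/e-O(e^{-2B}))(\kappa-\gamma)$ |
| Limit (Theorem 2) | worst case | $B$ | $1-\kappa+(1-1/e-\Omega(e^{-2B}))(\kappa-\gamma)$ |

For example, at $\kappa=1$, $\gamma=0$, and $B=2$, the bound of [14] is below $0.547$, while ours exceeds $0.611$. We do not claim that $\rho_B$ is exactly optimal. At $B=1$, $\kappa=1$, and on complete networks, [16] gives a slightly better constant.

## VI. Decision Time Analysis

Evaluating (6) exactly can take $2^{|\mathcal N_i|}$ marginal gains per action. Sampling removes the dependence on the network.

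**Proposition 2 (Computational Complexity).** *For $\epsilon\in(0,1)$, ReG can be run with $O(|\mathcal V_i|\,\epsilon^{-2}\log(2|\mathcal V_i|/\epsilon))$ evaluations of $f$ per stamp of robot $i$, at an additive loss of $\epsilon\,\mathsf{OPT}$ in (7) and (8). For $B=1$, $2|\mathcal V_i|+1$ evaluations suffice, with no loss.*

After the exchange of schedules, ReG proceeds in rounds. In each round, every robot that has received the broadcasts needed for its next stamp processes that stamp.

**Theorem 3 (Decision Time).** *With probability at least $1-\beta$, ReG ends within*

$$
\max\{2e(\Delta+1)B,\ \log_2(n/\beta)\}
$$

*rounds. On every network, the expected number of rounds is also at most $Bn$.*

*Proof.* We use a standard count of dependency chains (compare [22]). A chain is an increasing sequence of stamps, each belonging to the owner of the next stamp or to one of that owner's neighbors. The number of rounds equals the length of the longest chain.

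A chain of length $k$ has at most $n(\Delta+1)^{k-1}$ possible sequences of owners. For a fixed sequence, the joint intensity of distinct stamps $t_1,\dots,t_k$ is at most $\prod_l1/p(t_l)$. Since $\int_0^1dt/p(t)=B$, the expected number of increasing tuples is at most $B^k/k!$. A chain of length $k$ therefore exists with probability at most $n\,(e(\Delta+1)B/k)^k$. This is at most $\beta$ once $k$ reaches the stated bound.

Finally, no chain is longer than the total number of stamps, whose mean is $Bn$. ∎

For fixed $B$ and $\Delta$, this replaces RAG's linear bound on rounds by a logarithmic one. For $B>1$ and small neighborhoods, ReG uses more function evaluations than RAG.

## VII. Summary and Concluding Remarks

With $B$ action broadcasts per robot, the best coefficient that can replace $\kappa_f/(1+\kappa_f)$ in the a priori bound is $1-1/e-\Theta(e^{-2B})$. ReG attains it using only messages from and about neighbors.

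The results are theoretical, and several questions remain. The exact coefficient for a given $B$ is unknown. The hard instances have very large action sets and rely on the access rule in Definition 2, so small action sets may allow better guarantees. It is also open whether the coefficient $\rho_B$ is attainable for $B>1$ with $\mathbb E\,C(\mathcal A)$ in place of $\overline C$.

## Appendix I

We prove Theorem 1 and Proposition 1. Write

$$
f=\ell+h,\qquad \ell(S)=(1-\kappa)\sum_{a\in S}f(a).
$$

Since $\kappa\ge\kappa_f$, the function $h$ is normalized, non-decreasing, and submodular. The score (6) equals $\ell(a)+\omega(t)\,\mathbb E_R h(a\mid R)$. Since $\ell(\mathcal O)\ge(1-\kappa)\mathsf{OPT}$,

$$
\ell(\mathcal O)+w\,h(\mathcal O)\ \ge\ (1-\kappa+\kappa w)\,\mathsf{OPT}\qquad(0\le w\le1). \tag{11}
$$

We use the following notation:

- $\mathcal A_{<t}=\{a_j:T_j<t\}$ and $\mathcal A^i_{<t}=\{a_j:j\in\mathcal N_i,\ T_j<t\}$.
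- $\mathcal S_i=\mathcal A^i_{<T_i}$ and $P_i=\max(T_i,t_0)$.

For $t\ge t_0$, a robot has no stamp above $t$ with probability $\exp(-\int_t^1ds/s)=t$. Hence the law $\nu$ of $P_i$ has mass $t_0$ at $t_0$ and density $1$ on $(t_0,1)$. Using $e^{t_0-1}=(1+t_0)(1-\rho_B)$, we obtain

$$
\mathbb EW_i=\int\omega\,d\nu=\rho_B,\qquad \int\omega(t)\,\mathbf 1[T_i<t]\,d\nu(t)=1-W_i. \tag{12}
$$

**Lemma 1.** *For each $i$ and $\nu$-almost every $t$,*

$$
\mathbb E\big[\ell(a_i)+\omega(t)h(a_i\mid\mathcal S_i)\,\big|\,P_i=t\big]\ \ge\ \ell(o_i)+\omega(t)\,\mathbb E\,h(o_i\mid\mathcal A^i_{<t}).
$$

*The expectation on the right is unconditional.*

*Proof.* First let $t>t_0$. By independent increments, conditioning on $T_i=t$ does not change the joint law of robot $i$'s stamps below $t$ and the other robots' schedules.

The stamps below $t$ determine the set $\mathcal X$ used at stamp $t$, and hence $a_i$. Given these stamps, each neighbor independently has no later stamp with probability $t$. Thus $\mathcal S_i=\mathcal A^i_{<t}$ is a $t$-thinning of $\mathcal X$. The conditional mean of the bracket is therefore the score of $a_i$, which is at least the score of $o_i$.

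Now average over the stamps below $t$. The set $\mathcal A^i_{<t}$ depends only on these stamps and on the other robots' schedules, so the conditioning on $T_i=t$ can be dropped on the right.

Next let $t=t_0$. The event $P_i=t_0$ says that robot $i$'s Poisson process is empty. It is independent of all initial stamps and of the other Poisson processes. The initial stamps determine $\mathcal X$ and $a_i$, and given them, $\mathcal S_i$ is a $t_0$-thinning of $\mathcal X$. Compare scores as before. Then use submodularity, the inclusion $\mathcal S_i\subseteq\mathcal A^i_{<t_0}$, and the independence of $\mathcal A^i_{<t_0}$ from robot $i$'s Poisson process. ∎

*a) Proof of Theorem 1.* Monotonicity and submodularity give

$$
\sum_i h(o_i\mid\mathcal A^i_{<t})\ \ge\ \sum_ih\big(o_i\mid\mathcal A_{<t}\cup\{o_1,\dots,o_{i-1}\}\big)\ \ge\ h(\mathcal O)-h(\mathcal A_{<t}). \tag{13}
$$

Summing Lemma 1 over $i$ and applying (11), we get

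$$
\sum_i\mathbb E\big[\ell(a_i)+\omega(t)h(a_i\mid\mathcal S_i)\,\big|\,P_i=t\big]+\omega(t)\,\mathbb Eh(\mathcal A_{<t})\ \ge\ \sigma(t)\,\mathsf{OPT}, \tag{14}
$$

where $\sigma(t)=1-\kappa+\kappa\,\omega(t)$.

Let $g_i=h(a_i\mid\mathcal A_{<T_i})$, so that $h(\mathcal A_{<t})=\sum_ig_i\mathbf 1[T_i<t]$ and $h(\mathcal A)=\sum_ig_i$. Integrating (14) against $\nu$ and using (12) yields

$$
\mathbb E\Big[\ell(\mathcal A)+\sum_iW_i\,h(a_i\mid\mathcal S_i)+\sum_i(1-W_i)\,g_i\Big]\ \ge\ (1-\kappa+\kappa\rho_B)\,\mathsf{OPT}. \tag{15}
$$

The actions in $\mathcal A_{<T_i}\setminus\mathcal S_i$ belong to non-neighbors of $i$. As in [1], inequality (4) and submodularity imply

$$
\begin{aligned}
h(a_i\mid\mathcal S_i)-g_i&=f(a_i\mid\mathcal S_i)-f(a_i\mid\mathcal A_{<T_i})\\
&\le f(a_i)-f(a_i\mid\mathcal A_{<T_i}\setminus\mathcal S_i)\ \le\ \mathsf{coin}_i(\mathcal A).
\end{aligned} \tag{16}
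$$

Substituting (16) into (15) proves (8).

Next, $\ell(a_i)+\omega(t)h(a_i\mid\mathcal S_i)\le\sigma(t)f(a_i)$ and $\omega(t)\le\sigma(t)$. Dividing (14) by $\sigma(t)$ and integrating therefore gives

$$
\mathbb E\sum_if(a_i)+\mathbb Eh(\mathcal A)\ge\mathsf{OPT}.
$$

Multiplying by $1-\kappa$ shows that $\mathbb Ef(\mathcal A)\ge(1-\kappa)\mathsf{OPT}$. Together with (8) and $\mathbb EW_i=\rho_B$, this proves (7).

For $B=1$, there is no thinning and no revision, and $W_i=1/2$. The argument then holds for each fixed order of the initial stamps. ∎

*b) Proof of Proposition 1.* With input $\kappa=1$, Lemma 1 reads

$$
\mathbb E[f(a_i\mid\mathcal S_i)\mid P_i=t]\ge\mathbb Ef(o_i\mid\mathcal A^i_{<t}).
$$

Split $f=\ell^*+h^*$ as above, now using the true curvature $\kappa_f$. Since $o_i\notin\mathcal A^i_{<t}$, inequality (13) for $h^*$ gives

$$
\sum_if(o_i\mid\mathcal A^i_{<t})\ \ge\ \ell^*(\mathcal O)+h^*(\mathcal O)-h^*(\mathcal A)=\mathsf{OPT}-f(\mathcal A)+\ell^*(\mathcal A).
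$$

Put $U=\sum_if(a_i\mid\mathcal S_i)$. Then $\ell^*(\mathcal A)\ge(1-\kappa_f)U$, so $\mathsf{OPT}\le\mathbb Ef(\mathcal A)+\kappa_f\,\mathbb EU$. By (16), $U\le f(\mathcal A)+C(\mathcal A)$, and the claim follows. ∎

## Appendix II

We prove Theorem 2. We first build an objective for a clique of $n\ge2$ robots and then add isolated robots. Throughout, $B,\kappa,\gamma$ are fixed and $o(1)$ refers to $n\to\infty$. Set $r=1-1/n$ and $L=\lceil(B+1)n^2\rceil$.

*a) The actions.* We define *types* inductively, starting from the empty history. A type is a triple $x=(i,H,\tau)$. It has an *owner* $i\in\{1,\dots,n\}$, a tag $\tau\in\{1,\dots,L\}$, and a *history* $H=H(x)$, which is a closed set of fewer than $L$ types. A set of types is *closed* if it contains the history of each of its members.

The *depth* of $x$ is $d(x)=|H(x)|$. If $y\in H(x)$, then $H(y)\subseteq H(x)\setminus\{y\}$, so $d(y)<d(x)$. This has two consequences. The number $N_0$ of types is finite, by induction on depth. Also, the $k$-th deepest member of $H(x)$ has depth at most $d(x)-k$.

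Let $M=nL(N_0+1)$. Robot $i$ has one *planted* action $o_i$, and $M^{L-d(x)}$ *decoy* actions of each type $x$ that it owns. Decoys inherit all attributes of their types. We say that $a$ *sees* $b$ if they have different owners, $b$ is a decoy, and either $a$ is planted or the type of $b$ lies in $H(a)$.

*b) The pair weights.* For a type $x$ with owner $j$, put $z_x=5e^{d(x)/n}$. For $i\ne j$, define

$$
v_x(i)=\max\{(1-z_x+z_y)_+:\ y\in H(x)\text{ has owner }i\},
$$

where the maximum of the empty set is $0$. Then set

$$
\bar v_x=\frac1{n-1}\sum_{i\ne j}v_x(i),\qquad \delta_x(i)=\frac{\bar v_x-v_x(i)}{z_x}\ \ (i\ne j),\qquad \delta_x(j)=0.
$$

Thus $|\delta_x(i)|\le1$ and $\sum_i\delta_x(i)=0$. The bound on the depths in $H(x)$ gives

$$
\sum_{i\ne j}v_x(i)\le\sum_{k\ge1}\big(1-z_x(1-e^{-k/n})\big)_+\le n\int_0^1\frac{1-u}{z_x-u}\,du\le\frac{n}{2(z_x-1)}. \tag{17}
$$

The middle step bounds the decreasing sum by an integral and substitutes $u=z_x(1-e^{-k/n})$.

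For actions $a,b$ that are not two distinct planted actions, let

$$
q(a,b)=\begin{cases}\delta_b(\text{owner of }a),&\text{if }a\text{ sees }b,\\ 1,&\text{if the owners differ and neither sees the other},\\ 0,&\text{otherwise.}\end{cases}
$$

Let $\pi_S(a)$ count the members of $S$ that do not see $a$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a set $S$ with at most one planted action, define

$$
Q(S)=\frac1{n^2}\sum_{a,b\in S}q(a,b)\,\theta\big(\pi_S(a)/n\big).
$$

The cutoff $\theta$ has no effect when $|S|\le n$. Its purpose is to keep $Q$ bounded on large sets.

**Lemma 2.** *If $\mathcal A$ consists of one decoy per robot, each of depth at most $d$, then*

$$
Q(\mathcal A)\ge\frac{e^{-2d/n}}{144}-\frac1n .
$$

*Proof.* Number the robots so that $d(a_1)\le\dots\le d(a_n)$, and write $z_j,v_j,\delta_j$ for the attributes of $a_j$. For $i<j$, the action $a_i$ does not see $a_j$. Let $\chi_{ij}$ be $0$ if $a_j$ sees $a_i$, and $1$ otherwise. In both cases,

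$$
q(a_i,a_j)+q(a_j,a_i)\ge\delta_i(j)+\chi_{ij}.
$$

Each $\delta_i$ sums to zero, so $\sum_{i<j}\delta_i(j)=-\sum_{i<j}\delta_j(i)$. If $\chi_{ij}=0$, then $v_j(i)\ge(1-z_j+z_i)_+$. Using (17), we obtain

$$
n^2Q(\mathcal A)\ \ge\ \sum_{i<j}\Big[\frac{v_j(i)-\bar v_j}{z_j}+\chi_{ij}\Big]\ \ge\ \sum_{i<j}\Big[\frac{(1-z_j+z_i)_+}{z_j}-\frac{n}{n-1}\cdot\frac1{2z_j(z_j-1)}\Big].
$$

Let $z,z'$ be independent uniform draws from the list $z_1,\dots,z_n$, and let $\hat z=\max(z,z')$. Replacing $n/(n-1)$ by $1$ changes the last sum by at most $n/80$. Adding half of the diagonal terms changes it by at most $n/10$. Therefore

$$
Q(\mathcal A)\ge\frac J2-\frac1n,\qquad J=\mathbb E\Big[\frac{(1-|z-z'|)_+}{\hat z}-\frac1{2\hat z(\hat z-1)}\Big].
$$

Let $F(u)=\Pr[z\le u]$, which vanishes for $u<5$. The set of $u$ with $z,z'\in(u-1,u]$ has length $(1-|z-z'|)_+$, and $u\ge\hat z$ on it. Moreover,

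$$
\frac1{2\hat z(\hat z-1)}=\int_{\hat z}^\infty\frac{2u-1}{2u^2(u-1)^2}\,du\le\int_{\hat z}^\infty\frac{du}{u(u-1)^2}.
$$

It follows that

$$
J\ \ge\ \int_5^\infty\frac{(F(u)-F(u-1))^2}{u}\,du-\int_5^\infty\frac{F(u)^2}{u(u-1)^2}\,du. \tag{18}
$$

We compare the two integrals by the ground-state method for Hardy inequalities (see [20]). Direct expansion verifies the identity

$$
(F(u)-F(u-1))^2=\frac{F(u)^2}{u-3}-\frac{F(u-1)^2}{u-4}+(u-3)(u-4)\Big(\frac{F(u)}{u-3}-\frac{F(u-1)}{u-4}\Big)^2.
$$

Divide by $u$ and integrate over $[5,\infty)$. After a shift of variable, the first two terms give

$$
\int_5^\infty\frac{F(u)^2}{u(u+1)(u-3)}\,du.
$$

This is at least the second integral in (18), because $(u+1)(u-3)\le(u-1)^2$.

The third term, divided by $u$, is non-negative. For $u\ge z_n+1$ we have $F(u)=F(u-1)=1$, so it equals $1/(u(u-3)(u-4))\ge u^{-3}$. Hence

$$
J\ge\frac1{2(z_n+1)^2}\ge\frac{e^{-2d/n}}{72}.\qquad∎
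$$

*c) The clique objective.*

**Lemma 3.** *There is an absolute constant $\eta>0$ such that, for all $n$ and $B$, some admissible $\phi$ satisfies $\phi(\{o_1,\dots,o_n\})\ge n-1$ and*

$$
\phi(S)=n\Big[1-r^{|S|}\Big(1+\frac{n\eta}{n+1}\,Q(S)\Big)\Big] \tag{19}
$$

*for every $S$ with at most one planted action. In particular, $\phi(a)=1$ for every action $a$.*

*Proof.* Let $D$ range over sets of decoys. Nothing sees $o_i$, and adding $o_i$ to $D$ raises $\pi_D(a)$ by one exactly for the decoys $a\in\mathcal V_i$. Hence

$$
Q(D\cup\{o_i\})=Q(D)+\frac{\Lambda_i(D)+Q_i(D)}n, \tag{20}
$$

where, with $\tilde\theta(u)=n\,(\theta(u+1/n)-\theta(u))$,

$$
\Lambda_i(D)=\frac1n\,\theta\Big(\frac{|D|+1}n\Big)\sum_{b\in D}\delta_b(i),\qquad
Q_i(D)=\frac1{n^2}\sum_{a\in D\cap\mathcal V_i}\sum_{b\in D}q(a,b)\,\tilde\theta\Big(\frac{\pi_D(a)}n\Big).
$$

Note that $\sum_i\Lambda_i=0$. Put $Q_\Sigma=\sum_iQ_i$.

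*Step 1: bounded differences.* For a set $E$ of $k$ actions, let $\nabla_E$ be the product of the operators $\nabla_c$, $c\in E$. Call a function $G$ of decoy sets *tame* if $n^k|\nabla_EG(D)|$ is bounded by an absolute constant for all $0\le k\le3$ and all disjoint decoy sets $D,E$ with $|E|=k$. We claim that $Q$, $Q_i$, $Q_\Sigma$, and $\Lambda_i$ are tame.

Each of the first three has the form

$$
n^{-2}\sum_{a,b\in D}w(a,b)\,\varphi(\pi_D(a)/n).
$$

Here $|w|\le1$, and $w(a,b)=0$ if $a=b$ or $b$ sees $a$. The function $\varphi$ vanishes on $[2,\infty)$, and it and its first three derivatives are bounded by an absolute constant.

A pair $a,b\in D\cup E$ contributes to the difference $\nabla_E$ only if $\pi_D(a)<2n$ and $b$ does not see $a$. Fewer than $2n$ actions $a\in D$ satisfy $\pi_D(a)<2n$, since a deepest one among them is seen by none of them. For any $a$ with $\pi_D(a)<2n$, fewer than $2n$ actions $b\in D$ fail to see $a$. So $O(n^{2-j})$ contributing pairs have exactly $j$ members in $E$.

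Up to sign, each such pair contributes $n^{-2}w(a,b)$ times a difference of $\varphi$ of order $k-j$, with steps in $\{0,1/n\}$. That difference is $O(n^{j-k})$, so the total is $O(n^{-k})$. For $\Lambda_i$, the difference vanishes unless $|D|<2n$, and the same count applies to single actions $b$. This proves the claim.

*Step 2: definition of $\phi$.* The product rule

$$
n\nabla_c\big[r^{|D|}G(D)\big]=r^{|D|}\,(1+rn\nabla_c)\,G(D)
$$

shows that $n^k|\nabla_E[r^{|D|}G(D)]|=O(r^{|D|})$ for tame $G$ and $k\le3$. Choose an absolute $\eta>0$ so small that this quantity is at most $r^{|D|}/4$ for each $G=\eta(Q-r\Lambda_i-rQ_i)$ and for $G=\eta rQ_\Sigma$. Since $n^k\nabla_Er^{|D|}=r^{|D|}$, the functions

$$
Y_i(D)=r^{|D|}\big[1+\eta\,(Q-r\Lambda_i-rQ_i)(D)\big]
$$

satisfy $\nabla_EY_i\ge0$ for $0\le k\le3$.

For an arbitrary set $S=D\cup\{o_i:i\in I\}$, define

$$
Z(S)=\frac1n\sum_{i\notin I}Y_i(D)+\frac{\eta r}{n}\,r^{|D|}Q_\Sigma(D)+\frac1n\,r^{|S|},\qquad \phi(S)=n\Big(1-\frac{Z(S)}{1+1/n}\Big). \tag{21}
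$$

For $|I|\le1$, equation (20) and $\sum_i\Lambda_i=0$ give $Z(S)=r^{|S|}(1+1/n+\eta Q(S))$, which is (19). Also $Z(\{o_1,\dots,o_n\})=r^n/n$, so the planted selection has value at least $n-1$.

*Step 3: admissibility.* We have $\phi(\emptyset)=0$. By (5), it remains to show $\nabla_EZ(S)\ge0$ for $E$ disjoint from $S$ with $1\le k=|E|\le3$.

The third term of $Z$ contributes $n^{-k-1}r^{|S|}$. This is at least $n^{-k-1}r^{|D|}/4$, because $r^n\ge1/4$. For the other two terms there are three cases.

- If $E$ has no planted action, the first term contributes a non-negative amount, and the second at least $-n^{-k-1}r^{|D|}/4$.
- If $E$ has exactly one planted action $o_i$, the first term contributes $\frac1n\nabla_{E\setminus\{o_i\}}Y_i(D)\ge0$, and the second contributes zero.
- If $E$ has two or more planted actions, both contribute zero.

In each case the sum is non-negative. ∎

*d) The random instance.* Label each clique robot's actions by an independent uniformly random permutation. Add

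$$
m=\Big\lfloor\frac{\gamma(n-1)}{\kappa-\gamma}\Big\rfloor
$$

isolated robots, with $K=\lceil\sqrt n\,\rceil$ actions each. Action $k$ of an isolated robot covers a shared item $k$. The exception is one uniformly random index per robot, whose action covers an item private to that robot. Let $\psi$ count the covered items, and set

$$
f(S)=(1-\kappa)|S|+\kappa\,\phi(S)+\kappa\,\psi(S),
$$

where $\phi$ ignores the isolated robots' actions and $\psi$ ignores the clique's.

This $f$ is admissible, has $f(a)=1$ for all $a$, and has $\kappa_f\le\kappa$. The planted and private actions show that $\mathsf{OPT}\ge n+m-1$. Clique robots have zero $\mathsf{coin}$, and isolated robots have $\mathsf{coin}$ at most $\kappa$. Thus

$$
\overline C\le\kappa m\le\gamma(n+m-1)\le\gamma\,\mathsf{OPT}.
$$

*e) What a protocol can find.* Fix a $B$-broadcast protocol. Let each clique robot additionally broadcast its final action at the end. List the clique's broadcasts in order as $b_1,\dots,b_X$, breaking ties by a fixed rule. Then $\mathbb EX\le(B+1)n$.

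**Lemma 4.** *With probability at least $1-2/n$, all final actions in the clique are decoys of depth at most $X$.*

*Proof.* Fix the protocol's random bits and the isolated robots' hidden indices. Let $\mathcal P_k$ be the set of types of $b_1,\dots,b_k$. Call $b_{k+1}$ *regular* if it is a decoy whose history is contained in $\mathcal P_k$. Suppose that $k<L$ and that $b_1,\dots,b_k$ are regular. Then $\mathcal P=\mathcal P_k$ is closed and has at most $k$ members.

Define the *signature* of a clique action $a$ as follows. If $a$ has a type in $\mathcal P$, the signature is that type. If $a$ is any other decoy, it is the closed set $H(a)\cap\mathcal P$. If $a$ is planted, it is the set $\mathcal P$.

The signatures determine every value of $f$ accessible so far. Indeed, a clique robot's query has at most one planted action, so (19) applies. Any two queried actions with different owners include a broadcast action $b$. Whether the other action $a$ sees $b$ can be read from the signature of $a$. If $b$ sees $a$, then the type of $a$ lies in $\mathcal P$ and is its signature. So all relations and weights entering $Q$ are determined.

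The signatures also determine the signatures relative to each earlier $\mathcal P_j$. By induction along the run, every labeling that gives each label the same signature relative to $\mathcal P$ produces the same run, up to and including the choice of the label $b_{k+1}$. Conditioned on the run so far and on the signatures, $b_{k+1}$ is therefore uniform among its owner's actions with the same signature.

If that signature is a type, then $b_{k+1}$ is regular. Otherwise it is a closed set $H\subseteq\mathcal P$. Let $i$ be the owner. Since $|\mathcal P|<L$, some tag $\tau$ has $(i,H,\tau)\notin\mathcal P$. This type supplies $M^{L-|H|}$ actions with signature $H$.

An irregular action with signature $H$ is planted or has depth above $|H|$. There are at most $(N_0+1)M^{L-|H|-1}$ such actions. Hence $b_{k+1}$ is irregular with conditional probability at most $(N_0+1)/M=1/(nL)$.

By a union bound, an irregular broadcast occurs among the first $L$ with probability at most $1/n$. Over all the randomness, Markov's inequality gives $\Pr[X>L]\le1/n$. Outside these two events, every broadcast is regular and so has depth at most $X$. ∎

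*f) Proof of Theorem 2.* On the event of Lemma 4, apply Lemma 2 and (19) to the clique's final actions. Outside it, use $\phi(\mathcal A)\le n$. Jensen's inequality gives $\mathbb Ee^{-2X/n}\ge e^{-2B-2}$. Therefore

$$
\frac{\mathbb E\phi(\mathcal A)}n\ \le\ 1-\frac1e\Big(1+\frac{\eta\,e^{-2B-2}}{144}\Big)+o(1)\ =\ 1-\frac1e-2\zeta e^{-2B}+o(1),
$$

where $\zeta=\eta/(288e^3)$.

An isolated robot can only observe values $f(S)=|S|$, so no accessible value depends on the hidden indices. Each isolated robot therefore selects its private action with probability $1/K$, and $\mathbb E\psi(\mathcal A)\le K+m/K=o(n)$.

Since $\kappa n/(n+m)\to\kappa-\gamma$, we conclude that

$$
\frac{\mathbb Ef(\mathcal A)}{n+m-1}\ \le\ 1-\kappa+\Big(1-\frac1e-2\zeta e^{-2B}\Big)(\kappa-\gamma)+o(1).
$$

For large $n$, this is below the right side of (10). Every instance in the distribution has $\mathsf{OPT}\ge n+m-1$, so at least one of them satisfies (10). ∎

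## Appendix III

We prove Proposition 2, using the notation of Appendix I. For $B=1$ we have $R=\mathcal X$, and the count is immediate.

In general, set $\xi=\epsilon/3$. At each stamp, robot $i$ draws

$$
m_i=\Big\lceil\frac{\ln(2|\mathcal V_i|/\xi)}{2\xi^2}\Big\rceil
$$

fresh thinnings. Let $G_a(u)=\Pr_R[h(a\mid R)>u]$, and let $\widehat G_a$ be its empirical version. In the score, the robot replaces $\mathbb E_Rh(a\mid R)$ by the trimmed mean

$$
\widehat h(a)=\int_0^\infty\big(\widehat G_a(u)-\xi\big)_+\,du.
$$

This takes $O(m_i|\mathcal V_i|)$ evaluations.

The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [21] states that

$$
\Pr\Big[\sup_u|\widehat G_a(u)-G_a(u)|>\xi\Big]\le2e^{-2m_i\xi^2}.
$$

So with probability at least $1-\xi$, all these deviations are at most $\xi$. Put $y_i=h(o_i\mid\{o_1,\dots,o_{i-1}\})$. On this event, $\widehat h(a)\le\mathbb E_Rh(a\mid R)$ for all $a\in\mathcal V_i$, and

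$$
\widehat h(o_i)\ \ge\ \int_0^{y_i}(G_{o_i}(u)-2\xi)\,du\ =\ \mathbb E_R\min\{h(o_i\mid R),y_i\}-2\xi y_i .
$$

True scores are always non-negative. Averaged over the samples, the true score of the chosen action is therefore at least

$$
\ell(o_i)+\omega(t)\,\mathbb E_R\min\{h(o_i\mid R),y_i\}-3\xi\,(\ell(o_i)+y_i).
$$

The sampling randomness is independent of the schedules. The proof of Lemma 1 thus applies when we also condition on earlier samples. Its conclusion now has $\min\{h(o_i\mid\mathcal A^i_{<t}),y_i\}$ on the right, together with the error term above.

This minimum is still at least the $i$-th term of the middle sum in (13). The errors add up to $3\xi\,\mathsf{OPT}=\epsilon\,\mathsf{OPT}$. Hence (14) and (8) lose at most $\epsilon\,\mathsf{OPT}$. In the proof of $\mathbb Ef(\mathcal A)\ge(1-\kappa)\mathsf{OPT}$, the loss is multiplied by $(1-\kappa)/\sigma(t)\le1$. So (7) also loses at most $\epsilon\,\mathsf{OPT}$. ∎
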